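\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\M{{\mathcal M}}
\def\R{{\mathbb R}}
\newcommand{\qed}{\hfill $\Box$}

\begin{document}

\title{\Large \bf Weighted Continuous Multidimensional Scaling: \\
Sharp Thresholds for Tearing, Stretching, and Creasing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multidimensional scaling (MDS) is commonly performed by minimizing a raw stress criterion in which dissimilarity $\delta_{ij}$ receives weight $\delta_{ij}^{-\alpha}$. The choices $\alpha=0,1,2$ are those of Kruskal, Sammon, and Kamada and Kawai. For $\alpha=0$, Trosset and Priebe obtained uniform convergence, as the number of objects increases, by imposing Lipschitz constraints on the configuration. We show that the weights alone determine how faithful the limit must be. For objects sampled from a compact $k$-dimensional Riemannian manifold, and provided that the limiting criterion is not identically infinite, there are three thresholds. If $\alpha\geq k$, then unconstrained minimizers converge uniformly along subsequences. For $k\leq\alpha<k+2$, one modulus of continuity even governs every local minimizer and every iterate of the standard algorithm, in every embedding dimension. If $\alpha\geq k+2$, then the limits preserve the Riemannian metric. If $k+3\leq\alpha<k+6$, then MDS recovers every smooth flat domain exactly, whether or not it is convex, with no neighborhood graph or bandwidth. Each conclusion fails for every $\alpha$ below its threshold.
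\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Our purpose is to determine when multidimensional scaling (MDS), applied to more and more points of a manifold, represents that manifold faithfully. A Euclidean representation can go wrong in several ways:
\begin{itemize}
\item It can {\em tear}\/ the manifold, placing arbitrarily close objects far apart.
\item It can {\em stretch}\/ the manifold, altering its Riemannian metric.
\item It can {\em crease}\/ the manifold, preserving the metric but reflecting one part relative to another.
\end{itemize}

Trosset and Priebe \cite{TP} introduced continuous MDS to study the large-sample behavior of Kruskal's \cite{Kr} raw stress criterion with equal weights. Their result for unconstrained embedding concerns $L^p$ convergence. To obtain the uniform convergence that they wanted for subsequent inference (see also \cite{TP2}), they added $O(n^2)$ approximate Lipschitz constraints. Their theorems concern global minimizers, and leave open how the limit is related to the manifold. There is reason for concern on both counts. Murray and Pickarski \cite{MP} exhibited discontinuous optimal embeddings for a related criterion, and found that the local minimizers of raw stress returned by standard software can scatter neighboring objects erratically.

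Practitioners often use the weights $w_{ij}=\delta_{ij}^{-\alpha}$, with $\alpha=1$ in Sammon's mapping \cite{Sa} and $\alpha=2$ in graph drawing \cite{KK}. We show that, on a manifold of dimension $k$, each of the three defects disappears at a definite exponent:
\begin{center}
\begin{tabular}{lll}
\hline
Exponent & Guarantee & Theorems \\ \hline
$\alpha\geq k$ & no tearing: uniform convergence & \ref{thm:modulus}, \ref{thm:uniform}, \ref{thm:tear} \\
$\alpha\geq k+2$ & no stretching: isometric limits & \ref{thm:isometry} \\
$\alpha\geq k+3$ & no creasing: exact recovery of flat domains & \ref{thm:unfold} \\ \hline
\end{tabular}
\end{center}
All three thresholds are sharp. The guarantees require that some map have finite limiting stress. This is automatic for $\alpha<k+2$, and holds for $\alpha<k+6$ if the manifold has a smooth isometric immersion in the target space. Thus, Sammon's mapping can tear a surface, whereas the Kamada--Kawai criterion cannot, even at a local minimizer. Ordinary MDS of ambient Euclidean distances, with weights $\delta_{ij}^{-5}$, unrolls a Swiss roll with holes.

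Earlier approaches to isometric recovery rely on neighborhoods. Isomap \cite{Iso} also requires a convex domain; see \cite{AC} for an optimal version. Hessian eigenmaps \cite{DG} dispense with convexity by estimating tangent spaces. The variational methods of \cite{PSST} and \cite{BRRW} penalize distortion within a prescribed radius, and add constraints or a bending penalty. The criterion studied here is the classical one, and its weight function does not change with $n$.

Section~\ref{scales} describes the setting and collects three tools. Section~\ref{balanced} contains the main estimate. We read the stationary equation of raw stress as a nonlocal elliptic equation whose right-hand side is bounded whatever the configuration may be. We then adapt De Giorgi's method, whose nonlocal forms are developed in \cite{Ka,CCV}; logarithmic moduli for critical kernels appear in \cite{KM}. The additional difficulty is that unusually close sample points carry enormous weights. Section~\ref{uniform} establishes the first threshold. Section~\ref{isometric} establishes the second, by a principle familiar from \cite{Br}. Section~\ref{unfold} establishes the third, using geometric rigidity \cite{FJM} and the fact, known for lattice models \cite{ALP}, that a change of orientation costs a surface energy. Section~\ref{disc} discusses limitations and open questions.

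\section{Samples and Scales}
\label{scales}

Let $\M$ be a compact connected smooth Riemannian manifold of dimension $k\geq1$, with smooth (possibly empty) boundary and Riemannian distance $\rho$. Except in examples, we scale $\M$ to have diameter $1$. Balls $B(x,r)$ are closed. Let $P$ be a probability measure whose density is bounded above and away from zero, let $m_1,m_2,\ldots$ be independent draws from $P$, and let $Q$ be the empirical measure of $m_1,\ldots,m_n$. We embed in $\R^d$ for $d\in\{1,2,\ldots,\infty\}$, where $\R^\infty$ is separable Hilbert space.

We write $A\lesssim B$ if $A\leq CB$ for a constant $C$ that does not depend on $n$, $d$, or the configuration, and $A\asymp B$ if also $B\lesssim A$. In double integrals the variables are $x$ and $x'$, and $f,f'$ abbreviate $f(x),f(x')$. Rigid motions include reflections.

Let $\Delta$ be a continuous dissimilarity function with
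\begin{equation}
\Delta\asymp\rho \quad\mbox{and}\quad |\Delta-\rho|\lesssim\rho^3. \label{eq:Delta}
\end{equation}
One example is $\Delta=\rho$. Another is ambient Euclidean distance, when $\M$ is a submanifold of some $\R^q$. Indeed, under any smooth isometric immersion, a segment in a coordinate chart becomes a curve of bounded curvature, and such a curve of length $L$ has chord $L-O(L^3)$.

Fix $\alpha\geq0$ and write $\Delta_{ij}=\Delta(m_i,m_j)$. The observed dissimilarities $\delta_{ij}=\delta_{ji}$ may depend on $n$. We assume that, almost surely,
\begin{equation}
\max_{i\neq j}\left|\frac{\delta_{ij}}{\Delta_{ij}}-1\right|\rightarrow0
\quad\mbox{and}\quad
\frac1{n^2}\sum_{i\neq j}\Delta_{ij}^{-\alpha}(\delta_{ij}-\Delta_{ij})^2\rightarrow0. \label{eq:obs}
\end{equation}
The first condition is the convergence in ratio used in \cite{TP}. It implies the second if $\alpha<k+2$. Shortest path distances are treated in the Appendix.

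For a configuration $Z=(z_1,\ldots,z_n)$ and a Borel map $f:\M\rightarrow\R^d$, set $w_{ij}=\delta_{ij}^{-\alpha}$, $D_f=\|f-f'\|$, and
\[
\sigma_n(Z)=\frac1{n^2}\sum_{i\neq j}w_{ij}\left(\|z_i-z_j\|-\delta_{ij}\right)^2,
\qquad
\sigma(f)=\iint\Delta^{-\alpha}(D_f-\Delta)^2\,dP\,dP.
\]
Constant maps have finite stress if $\alpha<k+2$. Smooth isometric immersions, which exist for large $d$ \cite{Na}, have finite stress if $\alpha<k+6$. Let
\[
e(s)=\iint_{\rho<s}(D_f-\Delta)^2\,dP\,dP,
\]
and let $e_n(s)$ be the corresponding sum for $Z$ and the $\delta_{ij}$. For $\alpha>0$, Fubini's Theorem gives
\begin{equation}
\int_0^1\frac{e(s)}{s^{\alpha+1}}\,ds\lesssim\sigma(f)
\quad\mbox{and}\quad
\int_0^1\frac{e_n(s)}{s^{\alpha+1}}\,ds\lesssim\sigma_n(Z). \label{eq:layers}
\end{equation}

Our proofs use two scales,
\[
\ell=c_0n^{-1/k} \quad\mbox{and}\quad h=n^{-1/k}\log^3n .
\]
Join two sample points if their distance is less than $\ell$. Call the connected components {\em clusters}, and let $\nu(x)$ be the number of points in the cluster of $x$.

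\begin{lemma}
If $c_0>0$ is small enough, then almost surely, for all large $n$,
\begin{itemize}
\item[(a)] $Q(B(x,r))\asymp r^k$ for all $x\in\M$ and $h/\log n\leq r\leq1$, and
\item[(b)] $\nu\leq4\log n$, and $\int\nu^q\,dQ\leq C_q$ for every $q\geq1$.
\end{itemize}
\label{lm:sample}
\end{lemma}

\subparagraph{Proof}
Each ball in (a) lies between two balls of comparable radius from a fixed family of polynomially many. Each of these has expected count $\gtrsim\log^2n$, so (a) follows from Chernoff's bound and the Borel--Cantelli Lemma.

Counting labeled trees on $j$ vertices gives, for small $c_0$,
\[
\Pr\{\nu(m_1)\geq j\}\leq\binom{n-1}{j-1}j^{j-2}(C\ell^k)^{j-1}\leq \exp(1-j).
\]
This yields the first claim of (b). A point lies within $\ell$ of boundedly many clusters, so moving one sample point changes $Q(\nu\geq j)$ by $O(j/n)$. By McDiarmid's inequality, eventually $Q(\nu\geq j)\leq\exp(1-j)+n^{-1/4}$ for all $j\leq4\log n$. Multiply by $j^q$ and sum. \qed

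\bigskip

From now on we work on the event of Lemma~\ref{lm:sample} and (\ref{eq:obs}), with $n$ large. The next lemma is a Poincar\'e inequality of a standard type.

\begin{lemma}
There are constants $r_0,\lambda>0$ with the following property. Let $\mu=P$ and $0<s\leq r\leq r_0$, or let $\mu=Q$ and $h\leq s\leq r\leq r_0$. For $B=B(x_0,r)$, $B^*=B(x_0,\lambda r)$, and any real function $\psi$,
\[
\iint_{B\times B}(\psi-\psi')^2\,d\mu\,d\mu\lesssim
\left(\frac rs\right)^{k+2}\iint_{B^*\times B^*,\ \rho<s}(\psi-\psi')^2\,d\mu\,d\mu .
\]
\label{lm:chain}
\end{lemma}

\subparagraph{Proof}
The ball $B$ lies in a uniformly bi-Lipschitz image of a convex set of diameter $O(r)$. For $x,y\in B$, let $x=p_0,\ldots,p_J=y$ be equally spaced along the segment in this chart, where $J\asymp r/s$ is chosen so that $J\geq2$ and $\rho(p_i,p_{i+1})\leq s/8$. Set $y_0=x$ and $y_J=y$, and draw the other $y_i$ independently from $\mu$ conditioned on $B(p_i,s/8)$. Then
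\[
(\psi(x)-\psi(y))^2\leq J\sum_i E\left(\psi(y_i)-\psi(y_{i+1})\right)^2 .
\]
Integrate over $x,y\in B$. If the endpoint farther from $p_i$ is fixed, then confining $p_i$ to a ball of radius $s/8$ confines the other endpoint to a set of diameter $O(s)$. Hence the resulting measure on pairs $(y_i,y_{i+1})$ has density $\lesssim s^{-2k}r^ks^k$ with respect to $\mu\otimes\mu$. For the first and last pairs, the same bound $(r/s)^k$ is immediate. Summing over $i$ gives the factor $J^2(r/s)^k$. \qed

\bigskip

Our third tool is stability of trilateration; compare \cite{AJP}.

\begin{lemma}
Let $\mu$ be a probability measure on a subset of $\R^k$ of diameter at most $s$. Suppose that there are $k+1$ sets of measure at least $c$ such that any choice of one point from each spans a simplex of inradius at least $cs$. Then, for every Borel map $f$ into $\R^k$, some rigid motion $T$ satisfies
\[
\int\|f-T\|^2\,d\mu\leq C(k,c)\iint\left(D_f-\|x-x'\|\right)^2d\mu\,d\mu .
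\]
\label{lm:tri}
\end{lemma}

\subparagraph{Proof}
Scale so that $s=1$. Let $\epsilon=|D_f-\|x-x'\||$ and $\eta^2=\iint\epsilon^2$. By Markov's inequality, we can choose vertices $a_0,\ldots,a_k$ with $\epsilon(a_i,a_j)\lesssim\eta$ and $\int\epsilon(a_i,\cdot)^2d\mu\lesssim\eta^2$ for all $i,j$. Some rigid motion $T$ then has $\|f(a_i)-Ta_i\|\lesssim\eta$ for all $i$. This is trivial if $\eta\geq1$. Otherwise the Gram matrices of the two simplices differ by $O(\eta)$, and it follows by polar decomposition.

Given $x$, let $y=T^{-1}f(x)$ and $t=\eta+\sum_i\epsilon(a_i,x)$, so that $\|y-a_i\|=\|x-a_i\|+O(t)$. If $t\geq1$, then $\|y-x\|\lesssim t$. If $t<1$, then squaring and subtracting gives $\langle y-x,a_i-a_0\rangle=O(t)$, and again $\|y-x\|\lesssim t$. Square and integrate. \qed

\section{Balanced Configurations}
\label{balanced}

Algorithms for raw stress are not guaranteed to find global minimizers. We therefore isolate a property that their output does have.

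\begin{defn}
A configuration is {\em balanced}\/ if there are vectors $\xi_{ij}=-\xi_{ji}$ with $\|\xi_{ij}\|\leq1$ such that, for every $i$,
\begin{equation}
\sum_{j\neq i}w_{ij}(z_i-z_j)=\sum_{j\neq i}w_{ij}\delta_{ij}\xi_{ij}. \label{eq:balance}
\end{equation}
\end{defn}
Given any configuration $Y$, let $\xi_{ij}$ be the unit vector along $y_i-y_j$, or zero if $y_i=y_j$. Then (\ref{eq:balance}) is the equation that defines the Guttman transform of $Y$, so every Guttman transform is balanced. It is also the stationary equation of a quadratic function that majorizes $\sigma_n$ and agrees with it at $Y$ \cite{dL}. Hence every local minimizer is balanced.

A {\em coordinate}\/ of a configuration is a function $v(m_i)=\langle\xi,z_i\rangle$, where $\xi$ is a unit vector. Multiplying (\ref{eq:balance}) by $\psi(m_i)\xi$ and summing shows that every coordinate of a balanced configuration satisfies
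\begin{equation}
\iint w\,(v-v')(\psi-\psi')\,dQ\,dQ\leq C_1\iint w\rho\,|\psi-\psi'|\,dQ\,dQ \label{eq:weak}
\end{equation}
for every $\psi$, the diagonal being omitted. The following lemma replaces $w$ by the bounded weight
\[
\omega=\max(\rho,\ell)^{-\alpha}.
\]

\begin{lemma}
Let $v$ satisfy (\ref{eq:weak}), let $\phi$ be $L$-Lipschitz, and set
\[
\tau=(C_1+L)\ell\nu^2, \qquad G=\rho+|\phi-\phi'|+\tau+\tau'.
\]
There is a function $u$ on the sample, with $v-\phi-\tau\leq u\leq v-\phi$, such that
\begin{equation}
\iint\omega\,(u-u')(\psi-\psi')\,dQ\,dQ\lesssim\iint\omega G\,|\psi-\psi'|\,dQ\,dQ \label{eq:capped}
\end{equation}
whenever $\psi$ is a nondecreasing function of $u$.
\label{lm:collapse}
\end{lemma}

\subparagraph{Proof}
Let $y=v-\phi$, $\Lambda=C_1+L$, and $g=C_1\rho+|\phi-\phi'|\leq\Lambda\rho$. Sort the values of $y$ on each cluster, and split them into groups wherever consecutive values differ by more than $\Lambda\ell\nu$. Let $u(x)$ be the least value in the group of $x$. Then $0\leq y-u\leq\tau$.

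Set $H=(y-y')(\psi-\psi')-g|\psi-\psi'|$, so that $\iint wH\leq0$ by (\ref{eq:weak}). Two points of one group have $H=0$. Two points in different groups of one cluster have $|y-y'|>\Lambda\ell\nu\geq g$, and $u-u'$ has the sign of $y-y'$, so $H\geq0$. We may therefore lower $w$ to $\min(w,\ell^{-\alpha})$ on pairs with $\rho<\ell$, obtaining weights comparable to $\omega$. Finally,
\[
H\geq(u-u')(\psi-\psi')-(g+\tau+\tau')|\psi-\psi'|,
\]
and both integrands in (\ref{eq:capped}) are nonnegative. \qed

\bigskip

Write $A_t=\{u>t\}$ and $F(x)=\int\omega G^2\,dQ(x')$. For $\psi=(u-t)_+$, the Cauchy--Schwarz inequality turns (\ref{eq:capped}) into
\begin{equation}
\iint\omega\,(\psi-\psi')^2\,dQ\,dQ\leq\iint\omega\,(u-u')(\psi-\psi')\,dQ\,dQ\lesssim\int_{A_t}F\,dQ. \label{eq:energy}
\end{equation}
We combine this with Stampacchia's Lemma \cite[Chapter II, Lemma B.1]{KS}: if $\theta\geq0$ is nonincreasing, $\kappa>0$, and
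\[
(t_2-t_1)^2\theta(t_2)\leq B^2\theta(t_1)^{1+\kappa} \quad\mbox{for all } t_2>t_1\geq t_0,
\]
then $\theta(t)=0$ for all $t\geq t_0+C_\kappa B\,\theta(t_0)^{\kappa/2}$.

\begin{theorem}
Let $k\leq\alpha<k+2$ and $K(r)=1+\log(1/r)$. There are constants $C,\beta>0$ such that almost surely, for all large $n$, every balanced configuration in every dimension satisfies
\[
\|z_i-z_j\|\leq C\,\Phi\left(\max\left\{\rho(m_i,m_j),\sqrt h\right\}\right)
\quad\mbox{for all } i,j,
\]
where $\Phi(r)=r^\beta$ if $\alpha>k$ and $\Phi(r)=K(r)^{-\beta}$ if $\alpha=k$.
\label{thm:modulus}
\end{theorem}

\subparagraph{Proof}
Let $\gamma=\alpha-k$. Take $\beta\leq1/2$, and $\beta\leq\gamma/8$ if $\gamma>0$. The implicit constants below do not depend on $\beta$.

Fix a coordinate $v$. Choose a sample point $x_0$ and a radius $r\in[\sqrt h,1]$ that maximize $V/\Phi(r)$, where $V$ is the oscillation of $v$ on $B_r=B(x_0,r)$. We must show that $V\lesssim\Phi(r)$. Let $a$ be the maximum of $v$ on $B_r$, and set
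\[
\eta=\beta V+r^{\gamma/2} \ \mbox{ if } \gamma>0, \qquad
\eta=\beta V+1/K(r) \ \mbox{ if } \gamma=0.
\]
We will find a probability measure $\pi$ on the sample, depending on $v$ only through $x_0$ and $r$, for which
\begin{equation}
\int(a-v)\,d\pi\lesssim\eta. \label{eq:goal}
\end{equation}
Adding the same inequality for $-v$ gives $V\lesssim\eta$. For small $\beta$, the term $\beta V$ is absorbed and the theorem follows.

Write $|x|=\rho(x,x_0)$ and define
\[
\phi_0=V\left(\frac{\Phi(|x|)}{\Phi(r)}-1\right)_+, \qquad
\phi=\phi_0+2\eta\min\left\{1,\left(\frac{|x|}r-1\right)_+\right\}.
\]
The choice of $(x_0,r)$ ensures that $v-\phi_0\leq a$ everywhere. The derivative of $\Phi$ on $[r,1]$ is at most $\beta\Phi(r)/r$, so $\phi$ is $(3\eta/r)$-Lipschitz. Apply Lemma~\ref{lm:collapse}. Because $\eta\geq r$, we have $\tau\lesssim\eta h/r\leq\eta\sqrt h$. Thus, for large $n$,
\begin{equation}
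u\leq v, \qquad \max u\geq a-\eta/4, \qquad u\leq a-2\eta \ \mbox{ outside } B_{2r}. \label{eq:u}
\end{equation}
For $x\in B_{2r}$,
\begin{equation}
G\lesssim\frac\eta r(\rho+h) \ \mbox{ if } \rho<r, \qquad
G\lesssim\rho+\eta+\phi_0(x') \ \mbox{ if } \rho\geq r, \label{eq:G}
\end{equation}
and $|x'|\leq3\rho$ in the second case.

\medskip
{\em The case $\gamma>0$.} For $\rho\geq r$ we have $\phi_0(x')\lesssim\beta V(\rho/r)^{\gamma/4}$. Summing (\ref{eq:G}) over $\{\rho<h\}$ and over dyadic shells, we find that on $B_{2r}$
\[
F\lesssim\frac{\eta^2}{r^2}\left(\ell^{-\alpha}h^{k+2}+r^{2-\gamma}\right)+1+\eta^2r^{-\gamma}\lesssim\eta^2r^{-\gamma}.
\]
Here we used $r\geq\sqrt h$, $\gamma<2$, and the fact that $h/\ell$ is polylogarithmic in $n$.

Let $\theta(t)=Q(A_t)/r^k$ and $t_0=a-\eta/2$. We claim that $\theta(t_0)\gtrsim1$, and in proving this we may assume that $\theta(t_0)$ is small. Suppose that $t\geq t_0$ and $A_t\neq\emptyset$. By Lemma~\ref{lm:sample}, there is a radius $R\asymp\max\{h,Q(A_t)^{1/k}\}$ such that every ball of radius $R$ has at least half its mass outside $A_t$. Hence $\psi=(u-t)_+$ satisfies
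\[
\int\psi^2\,dQ\lesssim R^\gamma\iint\omega\,(\psi-\psi')^2\,dQ\,dQ\lesssim(R/r)^\gamma\eta^2Q(A_t),
\]
by (\ref{eq:energy}) and $A_t\subset B_{2r}$. Since $(h/r)^2\leq n^{-1/k}/r\leq\theta(t)^{1/k}$, we have $R/r\lesssim\theta(t)^{1/(2k)}$. Stampacchia's Lemma, with $B\asymp\eta$ and $\kappa=\gamma/(2k)$, now gives $\max u\leq t_0+C\eta\,\theta(t_0)^{\kappa/2}$. The claim follows from (\ref{eq:u}).

Next use (\ref{eq:energy}) with $t=a-\eta$. In its middle term, retain only the pairs with $x\in A_{t_0}$ and $x'\in B_r$. Their integrand is $\gtrsim r^{-\alpha}\eta\,(t-v')_+$, so
\[
r^{k-\alpha}\eta\int_{B_r}(a-\eta-v)_+\,dQ\lesssim\eta^2r^{k-\gamma}.
\]
This is (\ref{eq:goal}), with $\pi$ equal to $Q$ conditioned on $B_r$.

\medskip
{\em The case $\gamma=0$.} Use (\ref{eq:capped}) with $\psi$ the indicator of the set where $u$ is maximal. Some point $x$ of that set satisfies
\begin{equation}
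\int\omega\,(\max u-u')\,dQ(x')\lesssim\int\omega G\,dQ(x'), \label{eq:max}
\end{equation}
and $x\in B_{2r}$ by (\ref{eq:u}). To bound the contribution of $\phi_0$ in (\ref{eq:G}), we sum over the shells $j\leq K(|x'|)<j+1$. The right side of (\ref{eq:max}) is then at most a constant multiple of
\[
\frac\eta r\left(\ell^{-k}h^{k+1}+r\right)+1+\eta K(r)
+V\sum_{1\leq j\leq K(r)}\left[\left(\frac{K(r)}j\right)^\beta-1\right].
\]
The last sum is at most $\beta K(r)/(1-\beta)$, so the total is $\lesssim\eta K(r)$. On the left side of (\ref{eq:max}), we have $\omega\gtrsim\max(|x'|,r)^{-k}$ and $\max u-u'\geq(a-\eta/4-v')_+$. The measure $\max(|x'|,r)^{-k}dQ(x')$ has mass $\asymp K(r)$, and its normalization $\pi$ satisfies (\ref{eq:goal}). \qed

\bigskip

The proof uses only volume growth and the bound on cluster sizes. It therefore applies equally to shortest path distance, divided by the diameter, on graphs whose balls of radius $R$ contain $\asymp R^k$ vertices for $R$ between $1$ and the diameter. For $k\leq2$, no local minimizer of the Kamada--Kawai criterion tears such a graph.

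\section{Uniform Convergence}
\label{uniform}

To cover the remaining exponents, we add a bound on the stress.

\begin{lemma}
Let $\alpha\geq k+2$ and $S<\infty$. There are a constant $C$ and numbers $\epsilon_n\rightarrow0$ such that every balanced configuration with $\sigma_n\leq S$ satisfies $\|z_i-z_j\|\leq C\rho(m_i,m_j)+\epsilon_n$ for all $i,j$.
\label{lm:large}
\end{lemma}

\subparagraph{Proof}
Let $N(t)=\int_t^1s^{k+1-\alpha}ds$ and $N=N(h)$, so that $N\rightarrow\infty$. The interval $[h,\sqrt h]$ contributes a fixed fraction of $N$. By (\ref{eq:layers}), some $s$ in that interval has $e_n(s)\lesssim s^{k+2}/N$. Let $r=\max\{\sqrt h,N^{-1/k}\}$. For any coordinate $v$ and any ball $B$ of radius $r$, Lemma~\ref{lm:chain} gives
\begin{equation}
\iint_{B\times B}(v-v')^2\,dQ\,dQ\lesssim(r/s)^{k+2}\left(r^ks^{k+2}+e_n(s)\right)\lesssim r^{2k+2}. \label{eq:camp}
\end{equation}
Cover $\M$ by balls of radius $r/4$ with bounded overlap. Combine the $Q$-averages of $v$ on these balls by a subordinate partition of unity with Lipschitz constants $O(1/r)$. By (\ref{eq:camp}), the resulting function $\phi$ is $O(1)$-Lipschitz, and $\int(v-\phi)^2dQ\lesssim r^2$. It suffices to show that $\max(v-\phi)\rightarrow0$, uniformly in $v$, as the same argument applies to $-v$ and $-\phi$. Take $u$ from Lemma~\ref{lm:collapse}, and note that $\tau\lesssim h$ and $Q(A_{\sqrt r})\lesssim r$.

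We first bound $F$. Partition $\M$ into cells of diameter less than $\ell$ and volume $\asymp1/n$. The sample points in a cell $c$ belong to one cluster; let $\nu_c$ be its size, or zero if the cell is empty. For $x\in c$,
\[
F(x)\lesssim\sum_{c'}\frac1n\max\{\rho(c,c'),\ell\}^{2-\alpha}\,(\nu_c+\nu_{c'})^5 .
\]
The coefficients are symmetric and have row sums $\lesssim N(\ell)$. Jensen's inequality and Lemma~\ref{lm:sample}(b) give, for $p=4k$,
\begin{equation}
\int F^p\,dQ\lesssim N(\ell)^p\int\nu^{5p+1}\,dQ\lesssim N(\ell)^p. \label{eq:F}
\end{equation}

Now let $t\geq\sqrt r$, $A_t\neq\emptyset$, and $\psi=(u-t)_+$. Choose $R\asymp\max\{h,Q(A_t)^{1/k}\}$, with $R\geq2h$, so that every ball of radius $R$ has at least half its mass outside $A_t$. Applying Lemma~\ref{lm:chain} to a cover by such balls gives
\[
\int\psi^2\,dQ\lesssim R^2s^{-k-2}\iint_{\rho<s}(\psi-\psi')^2\,dQ\,dQ \quad\mbox{for all } s\in[h,R].
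\]
Multiply by $s^{k+1-\alpha}$ and integrate over $[h,R]$. Because $\int_h^Rs^{k+1-\alpha}ds\gtrsim RN$ and $R\lesssim Q(A_t)^{1/(2k)}$, it follows from (\ref{eq:energy}), (\ref{eq:F}), and H\"older's inequality that
\[
\int\psi^2\,dQ\lesssim\frac RN\iint\omega\,(\psi-\psi')^2\,dQ\,dQ\lesssim\frac{N(\ell)}N\,Q(A_t)^{1+1/(4k)} .
\]
By Stampacchia's Lemma,
\[
\max u\lesssim\sqrt r+\left(N(\ell)/N\right)^{1/2}r^{1/(8k)} .
\]
If $\alpha=k+2$, then $N(\ell)/N$ is bounded and $r\rightarrow0$. If $\alpha>k+2$, then $N(\ell)/N$ is polylogarithmic and $r$ is at most a negative power of $n$. In both cases the bound tends to zero. \qed

\bigskip

Call a continuous function $D$ on $\M\times\M$ a {\em uniform accumulation point}\/ of a sequence of configurations if, along a subsequence,
\[
\max_{i,j\leq n}\big|\,\|z_i-z_j\|-D(m_i,m_j)\big|\rightarrow0 .
\]

\begin{theorem}
Suppose that $\inf\sigma<\infty$. Almost surely, every sequence of global minimizers of $\sigma_n$ has the following properties.
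\begin{itemize}
\item[(a)] Every uniform accumulation point equals $D_f$ for a continuous $f$ that minimizes $\sigma$ among all Borel maps.
\item[(b)] If $\alpha\geq k$, then every subsequence has a uniform accumulation point.
\item[(c)] If $\alpha\geq k$ and $d=\infty$, then $D_f$ is unique and the whole sequence converges to it uniformly.
\end{itemize}
\label{thm:uniform}
\end{theorem}

\subparagraph{Proof}
Let $\sigma(g)<\infty$. By the strong law for $U$-statistics, (\ref{eq:obs}), and the triangle inequality, the stress of $(g(m_1),\ldots,g(m_n))$ tends almost surely to $\sigma(g)$. Letting $g$ run through a minimizing sequence gives
\begin{equation}
\limsup_{n\rightarrow\infty}\,\min\sigma_n\leq\inf\sigma. \label{eq:limsup}
\end{equation}

Let $D$ be a uniform accumulation point. The cone of $d$-dimensional Euclidean distance matrices is closed, so every finite subset of $(\M,D)$ embeds in $\R^d$. Hence $D=D_f$ for some $f:\M\rightarrow\R^d$, necessarily continuous. Insert into $\sigma_n$ and $\sigma$ a continuous cutoff that vanishes near the diagonal. The truncated criteria converge along the subsequence, because $Q$ converges weakly to $P$. Monotone convergence and (\ref{eq:limsup}) then give $\sigma(f)\leq\inf\sigma$, which is (a).

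For (b), extend each configuration to $\M$ by using the nearest sample point, and let $D_n$ be the resulting pseudometric. Theorem~\ref{thm:modulus}, or Lemma~\ref{lm:large} together with (\ref{eq:limsup}), bounds $D_n$ by a fixed modulus of continuity evaluated at $\rho$, plus $o(1)$. Since $|D_n(x,y)-D_n(x',y')|\leq D_n(x,x')+D_n(y,y')$, the Arzel\`a--Ascoli argument yields a subsequence that converges uniformly to a continuous limit.

For (c), let $f$ and $g$ be continuous minimizers. The map $(f,g)/\sqrt2$ has squared distances $(D_f^2+D_g^2)/2$, and $t\mapsto(\sqrt t-\Delta)^2$ is strictly convex when $\Delta>0$. Hence $D_f=D_g$. \qed

\bigskip

The hypothesis $\alpha\geq k$ cannot be weakened. Our proof uses the pointwise optimality condition that Murray and Pickarski \cite{MP} call the marginal problem.

\begin{theorem}
Let $0\leq\alpha<k=d$ and $\Delta=\rho$. There are a Riemannian metric and a measure $P$ on the $k$-sphere for which no minimizer of $\sigma$ is continuous. Consequently, the global minimizers of $\sigma_n$ almost surely have no uniform accumulation point.
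\label{thm:tear}
\end{theorem}

\subparagraph{Proof}
Choose a rotationally symmetric metric in which the ball of radius $40$ about the pole $o$ is flat, and identify that ball with its Euclidean copy. Let $U=B(o,1)$, and let $E=\{x:\rho(x,o)\geq10\}$, a topological disk. Let $P_\epsilon$ be the mixture of the uniform distributions on $U$ and $\M$ with weights $1-\epsilon$ and $\epsilon$. Suppose that there are continuous minimizers $f_\epsilon$ for a sequence $\epsilon\rightarrow0$.

Because $\alpha<k$, the function
\[
J_\epsilon(x,y)=\int\rho^{-\alpha}\left(\|y-f_\epsilon(x')\|-\rho\right)^2dP_\epsilon(x')
\]
is continuous. Sending a small ball about $x$, of mass $t$, to the point $y$ changes the stress by $2t[J_\epsilon(x,y)-J_\epsilon(x,f_\epsilon(x))]+o(t)$. Hence $f_\epsilon(x)$ minimizes $J_\epsilon(x,\cdot)$ for every $x$.

A bounded map that is the identity on $U$ has stress $O(\epsilon)$. By Lemma~\ref{lm:tri}, after rigid motions, $f_\epsilon$ converges to the identity in $L^2(U)$. The $f_\epsilon$ are also uniformly bounded. To see this, let $\|f_\epsilon\|$ attain its maximum $Y$ at $x$. The nonquadratic part of $J_\epsilon(x,\cdot)$ is $O(1)$-Lipschitz, so $\|\int\rho^{-\alpha}(f_\epsilon-f_\epsilon')\,dP_\epsilon(x')\|\lesssim1$. Taking the component along $f_\epsilon(x)$ gives $\int\rho^{-\alpha}(Y-\|f_\epsilon'\|)\,dP_\epsilon(x')\lesssim1$. The integrand is nonnegative, and restricting it to $U$ gives $Y\lesssim1$.

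It follows that, uniformly for $x\in E$ and bounded $y$,
\[
J_\epsilon(x,y)\rightarrow J_0(x,y)=\int_U\rho^{-\alpha}\left(\|y-x'\|-\rho\right)^2dP_0(x').
\]
For $x\in\partial E$, the only minimizer of $J_0(x,\cdot)$ is $y=x$. For $x\in E$, the origin is never a minimizer, because $\|y\|=4$ entails $\|x'\|<\|y-x'\|<\rho(x,x')$ on $U$. Thus, for small $\epsilon$, $f_\epsilon$ maps the disk $E$ into $\R^k\setminus\{0\}$ and is within $1$ of the identity on $\partial E$. This contradicts Brouwer's no-retraction theorem. The last assertion follows from Theorem~\ref{thm:uniform}(a). \qed

\section{Isometric Limits}
\label{isometric}

We now ask what the limits in Theorem~\ref{thm:uniform} look like. Call $f:\M\rightarrow\R^d$ {\em isometric}\/ if it is Lipschitz and $\|df_x\xi\|=\|\xi\|$ for almost every $x$ and every tangent vector $\xi$ at $x$. Such a map satisfies $D_f\leq\rho$.

\begin{theorem}
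\mbox{}
\begin{itemize}
\item[(a)] If $\alpha\geq k+2$, then every continuous map of finite stress is isometric. In particular, so is every limit in Theorem~\ref{thm:uniform}.
\item[(b)] If $\alpha<k+2$ and $\Delta=\rho$, then no minimizer of $\sigma$ is isometric, unless $(\M,\rho)$ is congruent to a convex subset of $\R^d$.
\end{itemize}
\label{thm:isometry}
\end{theorem}

\subparagraph{Proof}
In (a), it follows from (\ref{eq:layers}) that $e(s)/s^{k+2}\rightarrow0$ along some sequence $s\rightarrow0$. By Lemma~\ref{lm:chain}, every coordinate $v$ of $f$ satisfies (\ref{eq:camp}), with $P$ in place of $Q$, for every $r\leq r_0$. The averages of $v$ on overlapping balls of radius comparable to $r$ therefore differ by $O(r)$. Summing over dyadic radii shows that $v$ is Lipschitz, uniformly in the coordinate. Thus $f$ is Lipschitz, and differentiable almost everywhere by Rademacher's Theorem, which holds for Hilbert space targets. By Fatou's Lemma and (\ref{eq:Delta}),
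\[
\int_\M\int_{\|\xi\|<1}\left(\|df_x\xi\|-\|\xi\|\right)^2d\xi\,dx\lesssim\liminf_{s\rightarrow0}\frac{e(s)}{s^{k+2}}=0 .
\]

In (b), let $f$ be an isometric minimizer. Because $\rho^{2-\alpha}$ is integrable, $\sigma(tf)$ is a finite quadratic function of $t$. Its derivative vanishes at $t=1$, so
\[
\iint\rho^{-\alpha}D_f\,(\rho-D_f)\,dP\,dP=0 .
\]
Hence $D_f\in\{0,\rho\}$ at every pair. If $f(x)=f(y)$ for some $x\neq y$, then $f$ must equal $f(x)$ on the nonempty open set where $\rho(\cdot,x)<\rho(\cdot,y)$. That is impossible for an isometric map, so $D_f=\rho$. Shortest paths are then mapped to segments, and $f(\M)$ is convex. \qed

\bigskip

For example, let $\M$ be the unit $k$-sphere with uniform $P$ and $\Delta=\rho$, let $d>k$, and let $k+2\leq\alpha<k+6$. We follow an argument of L\"uk\H{o} \cite{Lu}. On a great circle, an isometric $f$ has Fourier coefficients $c_j$ with $\sum j^2\|c_j\|^2\leq1$. Its mean squared chord at angle $\theta$ is therefore
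\[
\sum_j4\sin^2(j\theta/2)\|c_j\|^2\leq4\sin^2(\theta/2).
\]
By Jensen's inequality, the mean of $(\theta-D_f)^2$ is at least $(\theta-2\sin(\theta/2))^2$, with equality only if $D_f=2\sin(\theta/2)$. Thus the whole sequence of embeddings converges uniformly to the round unit sphere.

\section{Exact Unfolding}
\label{unfold}

In this section $d=k\geq2$, and $\M$ is isometric, as a Riemannian manifold, to a compact connected domain in $\R^k$ with smooth boundary. We identify $\M$ with that domain, which need not be convex or simply connected. The dissimilarities may still be chords of a rolled-up copy of $\M$. By (\ref{eq:Delta}) and the remark that follows it,
\begin{equation}
\big|\Delta-\|x-x'\|\big|\lesssim\rho^3, \label{eq:flat}
\end{equation}
so the identity map has finite stress if $\alpha<k+6$.

A folded sheet is isometric, so Theorem~\ref{thm:isometry} does not identify the limit. We use the rigidity theorem of Friesecke, James, and M\"uller \cite{FJM}, in its $L^p$ form \cite{CS}: if $1<p<\infty$ and $g\in W^{1,p}(\M,\R^k)$, then some $R\in SO(k)$ satisfies
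\begin{equation}
\|\nabla g-R\|_{L^p}\leq C(\M,p)\,\|{\rm dist}(\nabla g,SO(k))\|_{L^p}. \label{eq:FJM}
\end{equation}
Distances cannot distinguish $SO(k)$ from $O(k)$. The second term in the following bound accounts for the difference.

\begin{lemma}
Let $s$ be sufficiently small, and let either $\mu=P$, or $\mu=Q$ and $s\geq h$. For a Borel map $f:\M\rightarrow\R^k$, set
\[
\eta^2=s^{-k-2}\iint_{\rho<s}\left(D_f-\|x-x'\|\right)^2d\mu\,d\mu .
\]
Then some rigid motion $T$ satisfies $\int\|f-T\|\,d\mu\lesssim\eta+\eta^2/s$.
\label{lm:rigid}
\end{lemma}

\subparagraph{Proof}
Cover $\M$ by balls $B_j$ of radius $s/8$ whose triples $B_j^*$ have bounded overlap, and take a subordinate partition of unity with $\|\nabla\chi_j\|\lesssim1/s$. Let $s^2\eta_j^2$ be the $\mu\otimes\mu$-average of $(D_f-\|x-x'\|)^2$ on $B_j^*\times B_j^*$. Let $\zeta_j$ be the sum of the $\eta_i$ for which $B_i$ meets $B_j$. Then $\sum_js^k\zeta_j^2\lesssim\eta^2$.

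Each $B_j$ contains a Euclidean ball of radius $\asymp s$. Lemma~\ref{lm:tri} therefore provides rigid motions $T_j$, with linear parts $R_j$, such that
\begin{equation}
\int_{B_j^*}\|f-T_j\|^2\,d\mu\lesssim s^{k+2}\eta_j^2. \label{eq:local}
\end{equation}
If $B_i$ meets $B_j$, then both $T_i$ and $T_j$ approximate $f$ on $B_j$. Evaluating the affine map $T_i-T_j$ at the vertices of a well-shaped simplex, chosen by Markov's inequality, gives
\[
\|R_i-R_j\|+s^{-1}\sup_{B_j}\|T_i-T_j\|\lesssim\zeta_j .
\]
Orthogonal matrices with different determinants are at distance $2$ in operator norm. Hence $|\det R_i-\det R_j|\lesssim\min(\zeta_j,\zeta_j^2)$.

Set $g=\sum_j\chi_jT_j$ and $b=\sum_j\chi_j\det R_j$. On $B_j$,
\[
\|\nabla g-R_j\|+s^{-1}\|g-T_j\|+|b-\det R_j|\lesssim\zeta_j
\quad\mbox{and}\quad \|\nabla b\|\lesssim\zeta_j^2/s .
\]
Let $p=k/(k-1)\leq2$, and let $\bar b$ be the mean of $b$. The Sobolev--Poincar\'e inequality gives
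\[
\|b-\bar b\|_{L^p}\lesssim\|\nabla b\|_{L^1}\lesssim\eta^2/s .
\]
Reflecting $f$ if necessary, assume that $\bar b\geq0$. If $\det R_j=-1$, then $1\lesssim|b-\bar b|+\zeta_j$ on $B_j$. Whatever the sign of $\det R_j$, it follows that
\[
{\rm dist}(\nabla g,SO(k))\lesssim\zeta_j+|b-\bar b| \quad\mbox{on } B_j .
\]
By (\ref{eq:FJM}) and Poincar\'e's inequality, $\int\|g-T\|\,dx\lesssim\eta+\eta^2/s$ for some rigid motion $T$. Because $T_j-T$ is affine,
\[
\int_{B_j}\|T_j-T\|\,d\mu\lesssim\int_{B_j}\|T_j-T\|\,dx\lesssim\int_{B_j}\|g-T\|\,dx+s^{k+1}\zeta_j .
\]
Summing over $j$ and using (\ref{eq:local}) completes the proof. \qed

\begin{theorem}
\mbox{}
\begin{itemize}
\item[(a)] Let $k+3\leq\alpha<k+6$. Every map of finite stress agrees almost everywhere with a rigid motion. Almost surely, global minimizers of $\sigma_n$ satisfy
\[
\min_T\max_i\|z_i-Tm_i\|\rightarrow0
\]
and
\[
\min_T\frac1n\sum_i\|z_i-Tm_i\|\lesssim h^{(\alpha-k-2)/2}+h^{\alpha-k-3},
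\]
where $T$ ranges over rigid motions and $h=n^{-1/k}\log^3n$.
\item[(b)] Let $\alpha<k+3$. There is a domain, with uniform $P$ and $\Delta=\rho$, on which rigid motions do not minimize $\sigma$. Almost surely, no subsequence of global minimizers recovers this domain uniformly.
\end{itemize}
\label{thm:unfold}
\end{theorem}

\subparagraph{Proof}
In (a), let $\sigma(f)<\infty$. By (\ref{eq:layers}), $e(s)/s^{k+3}\rightarrow0$ along some sequence $s\rightarrow0$. By (\ref{eq:flat}), $\eta^2\lesssim e(s)/s^{k+2}+s^4$, so $\eta^2/s\rightarrow0$ along that sequence. The rigid motions form a closed subset of $L^1(P)$, and Lemma~\ref{lm:rigid} shows that $f$ belongs to it.

By Theorem~\ref{thm:uniform}, the distances $\|z_i-z_j\|$ now converge uniformly to $\|m_i-m_j\|$. Trilateration from $m_1,\ldots,m_{k+1}$, as in the proof of Lemma~\ref{lm:tri}, gives the first display. For the second, apply Lemma~\ref{lm:rigid} with $\mu=Q$ and $s=h$. By (\ref{eq:obs}), (\ref{eq:limsup}), and (\ref{eq:flat}), we have $\eta^2\lesssim h^{\alpha-k-2}$.

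For (b), take disjoint closed balls $U_-$ and $U_+$ in $\{x_k<-1\}$. Join them by a smooth arc that leaves $U_-$, passes upward through the origin, and descends again to $U_+$, meeting the unit ball only along the $x_k$-axis. Let $\M_t$ be a smooth domain formed by the two balls and a tube of small radius $t$ about the arc. The cross-section at the origin divides $\M_t$ into parts $\M_\pm\supset U_\pm$. Let $f$ be the identity on $\M_-$ and reflection in $\{x_k=0\}$ on $\M_+$. This map preserves lengths of paths, so $D_f\leq\rho$.

Replacing the identity by $f$ affects only pairs in opposite parts. On $U_-\times U_+$,
\[
D_f^2-\|x-x'\|^2=4x_kx_k'\geq4,
\]
and $\rho$ is bounded independently of $t$. These pairs therefore lower the stress by at least a fixed positive amount. The remaining affected pairs have measure tending to zero with $t$, and their new integrand is at most $\rho^{2-\alpha}$. If both points lie within $1/2$ of the origin, then they are on opposite sides of $\{x_k=0\}$, and $\rho^{2-\alpha}\lesssim1+\|x-x'\|^{2-\alpha}$. This bound is integrable over such pairs because $\alpha<k+3$. Otherwise $\rho\geq1/4$. By dominated convergence, the cost of the remaining pairs tends to zero. For small $t$, then, $f$ has smaller stress than the identity, and Theorem~\ref{thm:uniform}(a) completes the proof. \qed

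\bigskip

As $\alpha$ approaches $k+6$, the rate in part (a) approaches $n^{-2/k}$. Up to logarithms, that is the rate obtained in \cite{AC} for convex domains by first reconstructing the surface.

\section{Discussion}
\label{disc}

The exponent in a weighted raw stress criterion is usually regarded as a way of trading global accuracy against local accuracy. In large samples it determines whether the representation must be continuous, isometric, or exact, and the critical values depend only on the intrinsic dimension. In particular, the uniform convergence sought in \cite{TP} requires no constraints once $\alpha\geq k$, and nearest neighbor interpolation suffices to extend the configuration to $\M$.

Several limitations should be kept in view. Theorem~\ref{thm:modulus} controls local minimizers, but it does not say that they approach global ones. An isometric limit of a curved manifold has not been shown to be injective. For $\alpha\geq k+2$, condition (\ref{eq:obs}) requires very accurate small dissimilarities, and we have not verified it for the estimated latent positions of \cite{TP2}. Finally, for $\alpha\geq k+6$ the limiting criterion can be identically infinite, in which case our theorems are silent.

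Two questions seem especially worth pursuing. The first is to find the best exponent $\beta$ in Theorem~\ref{thm:modulus}. The second is whether $\alpha=k+1$ is a fourth threshold, beyond which minimizers are Lipschitz when the sampling density is smooth. If so, then the constraints of \cite{TP}, with a large enough constant, would be inactive in the limiting problem.

\section*{Appendix: Computation}

No new algorithm is needed. An iteration of the Guttman method solves the linear system (\ref{eq:balance}), whose matrix is a fixed weighted Laplacian. For $k\leq\alpha<k+2$, the bound of Theorem~\ref{thm:modulus} holds after the first iteration, from any initial configuration. For large $\alpha$, close pairs make this system poorly conditioned, and we make no claim about the number of iterations required.

If $\M\subset\R^q$ is observed directly, then ambient distances satisfy (\ref{eq:obs}) trivially. Suppose instead that $\delta_{ij}$ is shortest path distance in Isomap's graph of radius $\epsilon_n$, where $\epsilon_n\rightarrow0$ and $h\leq\epsilon_n^3$. Then $|\delta-\rho|\lesssim(\epsilon_n^2+h/\epsilon_n)\rho$ by \cite{AL}, and $\delta$ is the chord when $\rho\leq\epsilon_n$. Hence $|\delta-\rho|\lesssim\rho\min(\rho,\epsilon_n)^2$. The strong law and dominated convergence give (\ref{eq:obs}), with $\Delta=\rho$, for every $\alpha<k+6$.

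\end{document}
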